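# Group-Support Recovery for the Latent Group Lasso: an Exchange Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the group-support recovery theorem of Obozinski, Jacob and Vert (2011) for the latent group Lasso. As in their work, groups and weights are arbitrary and optimal decompositions need not be unique. The necessary condition and the sufficient condition for discarding irrelevant groups both follow from one identity for the dual variable. An exchange of multipliers, which replaces the theory of correspondences, shows that the relevant groups are kept. The conclusions are slightly stronger than the original ones. We also show that one original statement, printed with a non-strict inequality, requires the strict one.

## 1. Introduction

Sparsity-inducing penalties are often used to find out which covariates matter. For the Lasso (Tibshirani, 1996) and the group Lasso with disjoint groups (Yuan and Lin, 2006), success is governed by a condition on the correlations between relevant and irrelevant covariates (Zhao and Yu, 2006; Bach, 2008).

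The *latent group Lasso* (Jacob et al., 2009) allows groups to overlap. It writes the parameter as a sum of latent vectors, one per group, and charges the cost of the cheapest such decomposition. Since several decompositions may be optimal, it is not obvious which groups should count as selected. Obozinski et al. (2011) defined a *strong* and a *weak group-support* for this purpose. Their main result gives conditions under which the strong group-support of the estimator lies between the two group-supports of the true parameter.

To our knowledge, theirs is the only earlier proof that allows non-unique decompositions. It solves a restricted problem, obtains its consistency from Knight and Fu (2000), and extends its solution to the full problem. It then needs the continuity of the set of optimal decompositions, which is derived in an appendix of nine lemmas built on the maximum theorem of Berge (1959).

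We use neither the restricted problem nor this continuity theory. Our contributions are the following:

- We show by an exchange of multipliers that the strong group-support cannot shrink under small perturbations of a vector that has no zero entry in its selected groups (Lemma 5).
- We obtain the necessary and the sufficient condition from a single identity, equation (8).
- We recover both theorems and the corollary of Section 7.2 of Obozinski et al. (2011). Their second theorem is printed with a non-strict condition (C1), whereas its proof relies on the strict condition (C2). We prove it under (C2) and show that it is false under (C1).

Section 2 fixes notations and Section 3 proves the two facts we need about the penalty. Section 4 studies group-supports under perturbation, and Section 5 gives two examples. Section 6 proves the recovery results and discusses related work. The counterexample is in Appendix A.

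## 2. Notations

We write $\|w\|$ for the Euclidean norm of $w\in\mathbb R^p$ and $\operatorname{supp}(w)$ for the set of its nonzero coordinates. For $g\subset[1,p]$, the vector $w_g$ agrees with $w$ on $g$ and vanishes elsewhere. We identify it with an element of $\mathbb R^g$ when convenient. The submatrix of $\Sigma$ with rows in $g$ and columns in $J$ is $\Sigma_{gJ}$. Inequalities between vectors are coordinatewise.

A collection $\mathcal G$ of groups covering $[1,p]$ and positive weights $(d_g)_{g\in\mathcal G}$ are fixed throughout. On $\mathbb R^{\mathcal G}$ we define the linear forms

$$
\zeta_i(\mu)=\sum_{g\ni i}\mu_g\quad(1\le i\le p),\qquad c(\mu)=\sum_{g\in\mathcal G}d_g^2\,\mu_g .
$$

## 3. Two properties of the latent group Lasso penalty

A *decomposition* of $w$ is a family $(v^g)_{g\in\mathcal G}$ with $\operatorname{supp}(v^g)\subset g$ and $\sum_g v^g=w$. The penalty is

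$$
\Omega(w)=\min\Big\{\sum_{g} d_g\|v^g\| \;:\; (v^g)\text{ is a decomposition of }w\Big\}.
$$

This is the quotient of a finite-dimensional norm by a surjective linear map, so the minimum is attained and $\Omega$ is a norm. Decompositions that attain it are called *optimal*. Both lemmas of this section are known (Obozinski et al., 2011, Section 4), and we prove them in full.

### 3.1 Dual variables

Define the compact sets

$$
K=\{\alpha\in\mathbb R^p:\ \|\alpha_g\|\le d_g\text{ for all }g\in\mathcal G\},\qquad
\mathcal A(w)=\{\alpha\in K:\ \alpha^\top w=\Omega(w)\}.
$$

We use the textbook fact that the subdifferential of a norm $N$ at $w$ is the non-empty set of vectors $\alpha$ in the dual unit ball with $\alpha^\top w=N(w)$ (Rockafellar, 1970, Section 23).

**Lemma 1.** *The dual unit ball of $\Omega$ is $K$, so that $\mathcal A(w)=\partial\Omega(w)\neq\varnothing$. Moreover:*

*(a) if $\alpha\in\mathcal A(w)$ and $\alpha'\in\mathcal A(w')$, then $(\alpha-\alpha')^\top(w-w')\ge0$;*

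*(b) if $w^k\to w$, $\alpha^k\in\mathcal A(w^k)$ and $\alpha^k\to\alpha$, then $\alpha\in\mathcal A(w)$.*

**Proof.** For $\alpha\in K$ and any decomposition of $w$, the Cauchy–Schwarz inequality gives

$$
\alpha^\top w=\sum_g\alpha_g^\top v^g\le\sum_g d_g\|v^g\|, \tag{1}
$$

so $\alpha^\top w\le\Omega(w)$. Conversely, if $\alpha^\top w\le\Omega(w)$ for all $w$, then $\|\alpha_g\|^2\le\Omega(\alpha_g)\le d_g\|\alpha_g\|$ for every $g$, so $\alpha\in K$.

The product in (a) is the sum of the nonnegative numbers $\Omega(w)-\alpha'^\top w$ and $\Omega(w')-\alpha^\top w'$. Statement (b) holds because $K$ is closed and $\Omega$ is continuous. ∎

### 3.2 Multipliers

For $\alpha\in\mathcal A(w)$, let $\Lambda(w,\alpha)$ be the set of vectors $\mu\ge0$ in $\mathbb R^{\mathcal G}$, called *multipliers*, that solve the linear system

$$
\alpha_i\,\zeta_i(\mu)=w_i\quad(1\le i\le p),\qquad c(\mu)=\Omega(w). \tag{2}
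$$

The first $p$ equations say that $(\mu_g\alpha_g)_g$ is a decomposition of $w$.

**Lemma 2.** *For any $\alpha\in\mathcal A(w)$, the optimal decompositions of $w$ are exactly the families $(\mu_g\alpha_g)_g$ with $\mu\in\Lambda(w,\alpha)$. For such a $\mu$, $\mu_g>0$ implies $\|\alpha_g\|=d_g$.*

**Proof.** If $(v^g)$ is optimal, then (1) is an equality term by term. Hence $v^g=\mu_g\alpha_g$ with $\mu_g=\|v^g\|/d_g$, and $\mu$ solves (2). Conversely, if $\mu\in\Lambda(w,\alpha)$, then

$$
\Omega(w)\le\sum_g d_g\,\mu_g\|\alpha_g\|\le c(\mu)=\Omega(w).
$$

Equality holds throughout, which proves both optimality and the last assertion. ∎

## 4. Group-support

### 4.1 Definitions

**Definition 3** (Obozinski et al., 2011). *The* strong group-support *$\breve{\mathcal G}_1(w)$ consists of the groups $g$ such that $v^g\ne0$ in at least one optimal decomposition of $w$. The* weak group-support *$\mathcal G_1(w)$ consists of the groups $g$ such that $\alpha_g$ is the same for all $\alpha\in\mathcal A(w)$ and has norm $d_g$. The union of the groups of $\mathcal G_1(w)$ is denoted $J_1(w)$.*

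By Lemma 2, for any fixed $\alpha\in\mathcal A(w)$,

$$
\breve{\mathcal G}_1(w)=\{g:\ \mu_g>0\text{ for some }\mu\in\Lambda(w,\alpha)\}. \tag{3}
$$

The same lemma shows that if $v^g\ne0$ in an optimal decomposition, then $\alpha_g=d_gv^g/\|v^g\|$ for every $\alpha\in\mathcal A(w)$. Therefore

$$
\breve{\mathcal G}_1(w)\subset\mathcal G_1(w),\qquad
\operatorname{supp}(w)\subset\bigcup_{g\in\breve{\mathcal G}_1(w)}g\subset J_1(w). \tag{4}
$$

### 4.2 Behavior under perturbation

Fix $w^\star\in\mathbb R^p$ and write $J=J_1(w^\star)$. By Definition 3, all elements of $\mathcal A(w^\star)$ have the same restriction to $J$. We call it $\alpha_J^\star$.

**Lemma 4.** *As $w\to w^\star$, $\ \max_{\alpha\in\mathcal A(w)}\|\alpha_J-\alpha_J^\star\|\to0$.*

**Proof.** Let $w^k\to w^\star$ and $\alpha^k\in\mathcal A(w^k)$. The sequence $(\alpha^k)$ is bounded, and its cluster points lie in $\mathcal A(w^\star)$ by Lemma 1(b). Hence $\alpha^k_J\to\alpha^\star_J$. ∎

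The next lemma deals with non-uniqueness. System (2) involves $\mu$ only through the forms $\zeta_i$ and $c$, which do not depend on $w$. A direction on which these forms vanish can thus be found at $w^\star$ and then used at any other vector.

**Lemma 5 (exchange).** *Suppose that every group of $\breve{\mathcal G}_1(w^\star)$ is contained in $\operatorname{supp}(w^\star)$. Then $\breve{\mathcal G}_1(w^\star)\subset\breve{\mathcal G}_1(w)$ for all $w$ in a neighborhood of $w^\star$ in $\mathbb R^p$.*

**Proof.** Otherwise, since $\mathcal G$ is finite, there are a group $h\in\breve{\mathcal G}_1(w^\star)$ and a sequence $w^k\to w^\star$ with $h\notin\breve{\mathcal G}_1(w^k)$ for all $k$. Pick $\alpha^k\in\mathcal A(w^k)$ and $\mu^k\in\Lambda(w^k,\alpha^k)$. Both sequences are bounded, the second because $\mu^k\ge0$ and $c(\mu^k)=\Omega(w^k)$. Along a subsequence, $\alpha^k\to\alpha\in\mathcal A(w^\star)$ and $\mu^k\to\mu$. Taking limits in (2) gives $\mu\in\Lambda(w^\star,\alpha)$.

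By (3), there is also $\nu\in\Lambda(w^\star,\alpha)$ with $\nu_h>0$. We claim that

$$
c(\nu)=c(\mu)\qquad\text{and}\qquad\zeta_i(\nu)=\zeta_i(\mu)\quad\text{for all }i. \tag{5}
$$

Both $c(\nu)$ and $c(\mu)$ equal $\Omega(w^\star)$. If $w^\star_i\ne0$, then by (2) $\alpha_i\neq0$ and $\zeta_i(\nu)=w^\star_i/\alpha_i=\zeta_i(\mu)$. If $w^\star_i=0$, then no group of $\breve{\mathcal G}_1(w^\star)$ contains $i$, so $\zeta_i(\nu)=0=\zeta_i(\mu)$ by (3). This proves (5).

Now exchange half of $\mu$ for half of $\nu$:

$$
\rho^k=\mu^k-\tfrac12\mu+\tfrac12\nu .
$$

By (5), $\rho^k$ solves the same system (2) as $\mu^k$. Since $\mu^k\ge0$ and $\mu^k\to\mu$, we have $\mu^k\ge\frac12\mu$ for large $k$, and then $\rho^k\ge\frac12\nu$. Thus $\rho^k\in\Lambda(w^k,\alpha^k)$ and $\rho^k_h>0$. By (3), $h\in\breve{\mathcal G}_1(w^k)$, a contradiction. ∎

## 5. Illustrative examples

Two examples with unit weights, both taken from Obozinski et al. (2011), illustrate Lemma 5. They are not used in the proofs.

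**Cycle of length 4.** Let $\mathcal G=\{\{1,2\},\{1,3\},\{2,4\},\{3,4\}\}$ and $w^\star=(1,1,1,1)$. The multipliers are $\sqrt2\,(t,1-t,1-t,t)$ for $t\in[0,1]$, so all four groups are in the strong group-support. The limit $\mu$ in the proof may correspond to $t=0$, and convergence alone then accounts for only two groups. The exchange moves $\mu^k$ along $(1,-1,-1,1)$ and brings in the other two.

**Two overlapping groups.** Let $\mathcal G=\{\{1,2\},\{2,3\}\}$. The strong group-support of $(0,1,0)$ is $\mathcal G$, while that of $(\epsilon,1,0)$ is $\{\{1,2\}\}$ for every $\epsilon\ne0$. The hypothesis of Lemma 5 therefore cannot be dropped.

## 6. Model selection consistency

We observe $y=Xw^\star+\varepsilon$, where $X\in\mathbb R^{n\times p}$ is deterministic and the entries of $\varepsilon$ are i.i.d. with mean zero and finite variance $\sigma^2$. The dimension $p$ and the vector $w^\star$ are fixed as $n\to\infty$. The estimator $\hat w$ solves

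$$
\min_{w\in\mathbb R^p}\ \frac1{2n}\|y-Xw\|^2+\lambda_n\,\Omega(w). \tag{6}
$$

### 6.1 Hypotheses and conditions

With $J=J_1(w^\star)$ as before, the hypotheses are

$$
\text{(H1)}\quad \Sigma_n:=\tfrac1nX^\top X\to\Sigma\succ0,
\qquad\qquad
\text{(H2)}\quad \operatorname{supp}(w^\star)=J .
$$

The original setting is the case $\Sigma_n=\Sigma$. Under (H1), $\hat w$ is unique for large $n$.

Let $z$ equal $\Sigma_{JJ}^{-1}\alpha^\star_J$ on $J$ and zero elsewhere, and put $\eta=\Sigma z$. Then $\eta_J=\alpha_J^\star$ and $\eta_g=\Sigma_{gJ}\Sigma_{JJ}^{-1}\alpha^\star_J$. The two conditions of Obozinski et al. (2011) read

$$
\text{(C1)}\quad \|\eta_g\|\le d_g\ \text{ for all }g\in\mathcal G\setminus\mathcal G_1(w^\star),
$$

$$
\text{(C2)}\quad \|\eta_g\|<d_g\ \text{ for all }g\in\mathcal G\setminus\mathcal G_1(w^\star).
$$

### 6.2 Group-support recovery

**Theorem 6.** *Assume (H1), $\lambda_n\to0$ and $\lambda_n\sqrt n\to\infty$. Then $\hat w\to w^\star$ in probability, and:*

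*(i) if (C2) holds, then $\mathbb P\big(\breve{\mathcal G}_1(\hat w)\subset\mathcal G_1(\hat w)\subset\mathcal G_1(w^\star)\big)\to1$;*

*(ii) if (C1) fails, then $\mathbb P\big(\breve{\mathcal G}_1(\hat w)\subset\mathcal G_1(w^\star)\big)\le\mathbb P\big(\operatorname{supp}(\hat w)\subset J\big)\to0$.*

*In particular, (C1) is necessary and (C2) is sufficient for $\mathbb P\big(\breve{\mathcal G}_1(\hat w)\subset\mathcal G_1(w^\star)\big)\to1$.*

**Proof.** Let $q=X^\top\varepsilon/n$ and $u=(w^\star-\hat w)/\lambda_n$. Since $\mathbb E\|q\|^2=\sigma^2\operatorname{tr}(\Sigma_n)/n$, Markov's inequality gives $q/\lambda_n=o_p(1)$. The first-order optimality condition for (6) is

$$
\hat\alpha:=\Sigma_nu+q/\lambda_n\in\mathcal A(\hat w). \tag{7}
$$

As $\hat\alpha$ lies in the bounded set $K$, (H1) gives $u=O_p(1)$. Hence $\hat w\to w^\star$ in probability, and $\Sigma^{-1}\hat\alpha=u+o_p(1)$. Lemma 4 then yields $(\hat\alpha-\eta)_J=o_p(1)$. Because $\Sigma^{-1}\eta=z$ vanishes outside $J$, it follows that $(\hat\alpha-\eta)^\top\Sigma^{-1}\eta=o_p(1)$. Therefore

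$$
(\hat\alpha-\eta)^\top\Sigma^{-1}(\hat\alpha-\eta)=(\hat\alpha-\eta)^\top u+o_p(1). \tag{8}
$$

(i) The vector $\eta$ agrees on $J$ with the elements of $\mathcal A(w^\star)$. So $\|\eta_g\|=d_g$ for $g\in\mathcal G_1(w^\star)$, and $\eta^\top w^\star=\Omega(w^\star)$ by (4). Together with (C2), this shows that $\eta\in\mathcal A(w^\star)$. Lemma 1(a) now gives $(\hat\alpha-\eta)^\top u\le0$, so (8) forces $\hat\alpha\to\eta$ in probability. By (C2), with probability tending to one, $\|\hat\alpha_g\|<d_g$ for every $g\notin\mathcal G_1(w^\star)$. On that event, none of these groups belongs to $\mathcal G_1(\hat w)$. The other inclusion is (4).

(ii) If (C1) fails, then $\eta$ lies outside the compact set $K$, so the left side of (8) is at least a positive constant independent of $n$. On the event $\operatorname{supp}(\hat w)\subset J$, the vector $u$ vanishes outside $J$, so the right side equals $(\hat\alpha-\eta)_J^\top u_J+o_p(1)=o_p(1)$. The probability of this event therefore tends to zero. By (4), it contains the event $\breve{\mathcal G}_1(\hat w)\subset\mathcal G_1(w^\star)$. ∎

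Under (C2), the theorem and (4) also give $\operatorname{supp}(w^\star)\subset\operatorname{supp}(\hat w)\subset J$ with probability tending to one. It remains to show that no relevant group is lost.

**Theorem 7.** *Assume (H1), (H2), $\lambda_n\to0$ and $\lambda_n\sqrt n\to\infty$. Then $\mathbb P\big(\breve{\mathcal G}_1(w^\star)\subset\breve{\mathcal G}_1(\hat w)\big)\to1$. If (C2) also holds, then with probability tending to one*

$$
\breve{\mathcal G}_1(w^\star)\subset\breve{\mathcal G}_1(\hat w)\subset\mathcal G_1(\hat w)\subset\mathcal G_1(w^\star).
$$

**Proof.** By (4) and (H2), every group of $\breve{\mathcal G}_1(w^\star)$ is contained in $\operatorname{supp}(w^\star)$. Since $\hat w\to w^\star$ in probability, Lemma 5 gives the first assertion. Theorem 6(i) gives the rest. ∎

**Corollary 8.** *Assume (H1), (H2), $\lambda_n\to0$, $\lambda_n\sqrt n\to\infty$ and $\breve{\mathcal G}_1(w^\star)=\mathcal G_1(w^\star)$. If (C2) holds, both group-supports of $\hat w$ equal $\mathcal G_1(w^\star)$ with probability tending to one. If (C1) fails, the probability that either of them does tends to zero.*

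**Proof.** The first statement follows from Theorem 7, and the second from Theorem 6(ii) and (4). ∎

**Remarks.** These results are stronger than the original ones in three respects. The upper inclusion holds for the weak group-support of $\hat w$. When (C1) fails, the probability of recovery tends to zero. The lower inclusion needs neither (C1) nor (C2), and for it (H2) can be relaxed to the hypothesis of Lemma 5.

The proofs use the data only through $\Sigma_n\to\Sigma$ and $q/\lambda_n\to0$. They apply unchanged to random designs for which both limits hold in probability.

### 6.3 Related theoretical results

The consistency theorem of Jacob et al. (2009) and the asymptotic theorem of Percival (2011) assume that optimal decompositions are unique near $w^\star$. This excludes the cycle of Section 5.

General theories of model consistency have appeared since. Vaiter et al. (2014) treat partly smooth penalties, again through a restricted problem. They conclude that $\hat w$ lies on a model manifold, which does not by itself say which latent groups are used. Fadili et al. (2018, 2019) obtain two-sided inclusions for mirror-stratifiable penalties when the limit problem has a unique solution. Applied to the latent vectors, this again requires $w^\star$ to have a unique optimal decomposition. To apply it to $\Omega$ itself, one would first have to relate the strata to group-supports, which calls for a statement like Lemma 5.

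Several of our ingredients come from earlier work. Identifying a model through the limit of the dual variable is the method of dual certificates (Fuchs, 2004; Duval and Peyré, 2015; Fadili et al., 2019, Proposition 2). Our use of monotonicity in Theorem 6(i) is modeled on the classical proof that Yosida approximations converge (Brézis, 1973). Solution sets of Lasso and group Lasso problems are described as polytopes, and explored along null directions, by Tibshirani (2013) and Mishkin and Pilanci (2023).

The closest precedent for Lemma 5 is Appendix A of Obozinski et al. (2011). It contains the uniqueness of $\zeta_i$ on the support, and describes the multipliers as an affine slice of the orthant in order to prove that this slice varies continuously. Our simplification is to carry the single direction $\nu-\mu$ from $w^\star$ to nearby vectors.

## 7. Conclusion

Group-support recovery for the latent group Lasso reduces to identity (8), which decides whether irrelevant groups are discarded, and to the exchange $\mu^k-\frac12\mu+\frac12\nu$, which shows that relevant groups are kept. Beyond first-order optimality for a norm, the proof uses only the Cauchy–Schwarz inequality, the Bolzano–Weierstrass theorem and Markov's inequality. Like the original, it concerns a fixed dimension. A high-dimensional version would require quantitative forms of Lemmas 4 and 5.

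## Appendix A. Condition (C1) is not sufficient

The second theorem of Section 7.2 of Obozinski et al. (2011) names (C1) as its sufficient condition. This is evidently a misprint, since the theorem it relies on and the corollary drawn from it both use (C2). The following example shows that the correction is needed.

Take $\mathcal G=\{\{1\},\{2\}\}$ with weights $1$ and $\frac12$, standard Gaussian noise, and

$$
w^\star=(1,0),\qquad \Sigma_n=\Sigma=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.
$$

Then $\mathcal A(w^\star)=\{1\}\times[-\frac12,\frac12]$, both group-supports of $w^\star$ equal $\{\{1\}\}$, and $\eta=(1,\frac12)$. So (H1), (H2) and (C1) hold.

Suppose that $\breve{\mathcal G}_1(\hat w)\subset\mathcal G_1(w^\star)$. Then $u_2=0$, and (7) gives

$$
q_2-\tfrac12q_1=\lambda_n\big(\hat\alpha_2-\tfrac12\hat\alpha_1\big).
$$

If also $\hat w_1>0$, then $\hat\alpha_1=1$ and $\hat\alpha_2\le\frac12$, so $q_2-\frac12q_1\le0$. This inequality has probability $\frac12$, because $q_2-\frac12q_1$ is a centered Gaussian variable with variance $3/(4n)$. Since $\mathbb P(\hat w_1>0)\to1$ by Theorem 6,

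$$
\limsup_{n\to\infty}\ \mathbb P\big(\breve{\mathcal G}_1(\hat w)\subset\mathcal G_1(w^\star)\big)\le\tfrac12
$$

for every sequence with $\lambda_n\to0$ and $\lambda_n\sqrt n\to\infty$.
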